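# The Typical Progress Behavior of Newton's Method for Smooth Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

To show that a Newton-PCG like algorithm beats Newton's method, one must know that Newton's method does not converge too fast. The existing comparisons assume this. We prove it for most starting points. Suppose that the Hessian at the minimizer is positive definite, and that the third derivative is Hölder continuous and nonzero at the minimizer. Then, for all but a fraction $O(r^\gamma)$ of the starting points within distance $r$, Newton's method has order exactly two. Moreover, its entire error sequence follows a single orbit of the tensor power iteration, with relative error tending to zero. The same holds with order $p$ when the first nonzero derivative after the Hessian has order $p+1$ and is Hölder continuous. No nondegeneracy of this derivative is needed. The exceptional set can have interior points even for a $C^\infty$ function. For $C^\infty$ functions satisfying a rank condition, the R-order is $p$ from almost every nearby starting point.

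**Key words:** Newton's method, order of convergence, preconditioned conjugate gradient method, tensor power iteration, Böttcher coordinates

## 1 Introduction

Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

near a solution $x^*$, under the following conditions.

**Assumption 1.** $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.

**Assumption 2.** For some integer $p\ge2$ and some $\theta\in(0,1]$, the derivative $\nabla^{p+1}f$ is $\theta$-Hölder continuous near $x^*$. Moreover, $\nabla^jf(x^*)=0$ for $3\le j\le p$, and $\nabla^{p+1}f(x^*)\neq0$.

The main case is $p=2$, which says that $f\in C^{3,\theta}$ and $\nabla^3f(x^*)\ne0$. Write $N(x)=x-\nabla^2f(x)^{-1}\nabla f(x)$ for the Newton mapping.

Deng and Wang [5] proved that a Newton-PCG algorithm is more efficient than Newton's method, provided that near $x^*$

$$M_1\|x-x^*\|^2\le\|N(x)-x^*\|\le M_2\|x-x^*\|^2,\qquad M_1>0. \tag{1.2}$$

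Zhong [17] observed that (1.2) is restrictive and hard to check, and allowed an exponent $\alpha_h$ on its left side. The guaranteed saving then shrinks as $\alpha_h$ grows, and disappears at a critical value. Deng, Zhang and Zhong [6] compared approximate efficiency measures under standard assumptions, and obtained a ratio growing at least like $\ln n/\ln2$. These results leave open how fast Newton's method actually converges when (1.2) fails.

The leading term of $N(x^*+y)-x^*$ is

$$Q(y)=\frac{p-1}{p!}\,\nabla^2f(x^*)^{-1}\,\nabla^{p+1}f(x^*)[y,\dots,y]. \tag{1.3}$$

Up to a linear change of variables and normalization, iterating $Q$ is the symmetric tensor power iteration (see e.g. [13]). The classical theory [15, Chapter 10] gives the exact order when $Q$ has no real zero except $0$. This condition often fails. For example, let $f(x)=g(Ax)+\frac12\|x\|^2$, where $A$ has fewer rows than columns. Newton's method terminates in one step from every point of $x^*+\ker A$, so no exponent $\alpha_h$ exists. In general the error directions may move chaotically and return arbitrarily close to the zeros of $Q$.

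More is known for holomorphic mappings. In one variable, Böttcher's theorem conjugates a superattracting mapping to its leading term. This fails in several variables [12]; conjugacies under additional conditions are given in [2] and [16]. Typical convergence rates are obtained from plurisubharmonic Green functions by Hubbard and Papadopol [12] and, for all dominant superattracting germs in dimension two, by Favre and Jonsson [9]. Faster exceptional orbits are studied in [7]. These arguments depend on analyticity of the mapping.

This paper treats finite smoothness in every dimension. Under Assumptions 1 and 2 we prove the following.

- For all but a fraction $O(r^\gamma)$ of the starting points within distance $r$ of $x^*$, there is one vector $y$ such that
$$\|x_k-x^*-Q^k(y)\|\le\|Q^k(y)\|^{1+\kappa}\quad\text{for all }k,$$
and the order is exactly $p$ (Theorem 4.1). Here $\gamma,\kappa>0$ and $Q^k$ is the $k$-th iterate. Thus a form of Böttcher's theorem holds on a set of density one.
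- If $f\in C^\infty$ and $\det DQ\not\equiv0$, the R-order is $p$ from almost every nearby starting point (Theorem 4.2).
- Without this rank condition the last statement is false. There is a $C^\infty$ function with $p=2$ for which open sets of starting points, arbitrarily close to $x^*$, give order three (Theorem 4.3).
- For the starting points in the first statement and $p=2$, the cost ratio bound derived under (1.2) holds without (1.2) and without any condition on $\alpha_h$ (Theorem 5.1).

The main difficulty is to control infinitely many steps at once. A standard estimate makes each single step unlikely to be exceptional, but these probabilities need not be summable. Section 2 overcomes this by a maximal inequality for the iteration of $Q$. Section 3 transfers the result to $C^1$ perturbations of $Q$. Sections 4 and 5 treat Newton's method and the efficiency comparison. Arithmetic is exact throughout.

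## 2 The model iteration

Let $B_r$ be the closed ball of radius $r$ about $0$ in $\mathbb R^n$, and let $B=B_1$. The Lebesgue measure of a set $E$ is $|E|$. The letters $C,c$ denote positive constants that may change from line to line.

In Sections 2 and 3, $Q:\mathbb R^n\to\mathbb R^n$ is any homogeneous polynomial mapping of degree $p\ge2$ with $Q^k\not\equiv0$ for all $k$. Put

$$P=Q^n,\qquad q=p^n.$$

The Zariski closures of $Q^k(\mathbb C^n)$ form a decreasing chain of irreducible varieties, which is constant once two consecutive terms agree. For $k\ge n$ they therefore equal one variety $W$, of dimension $d\ge1$. So $DP^k$ has maximal rank $d$ for every $k\ge1$.

We choose coordinates as follows. Take a real $z$ with $\operatorname{rank}DP^3(z)=d$, and let $y=P(z)$. Then $DP(y)$ and $DP^2(y)$ have rank $d$. For generic real matrices $U$ and $V$ of sizes $d\times n$ and $n\times d$, the three matrices $UV$, $U\,DP(y)V$ and $U\,DP^2(y)V$ are invertible. Use coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$ adapted to $\operatorname{im}V\oplus\ker U$, and write $\pi x=x'$. After a scaling we may also assume that

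$$\|DQ\|\le\tfrac14\quad\text{on the complex ball of radius }2. \tag{2.1}$$

Define

$$J_k=\det\frac{\partial(\pi P^k)}{\partial x'},\qquad h=J_1J_2,\qquad H_k=\prod_{i=0}^{k-1}h\circ P^i .$$

The polynomial $h$ is homogeneous of some degree $\nu\ge1$. It does not vanish identically on $W$, so $h\circ P^i\not\equiv0$ for every $i$. By (2.1), all these polynomials have modulus at most $1$ on the complex ball of radius $2$.

**Theorem 2.1** *There are $C,c>0$ such that for all $t>0$,*

$$\big|\{z\in B:\ |h(P^k(z))|<e^{-tq^k}\text{ for some }k\ge0\}\big|\le Ce^{-ct}. \tag{2.2}$$

Volume estimates for iterates based on their Jacobians are familiar in complex dynamics [8, 10]. The point of (2.2) is that one exceptional set serves for all $k$.

We use the Remez inequality of Brudnyi and Ganzburg [1]. If $F\not\equiv0$ is a real polynomial of degree at most $m$, and $E\subset B$ has positive measure, then

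$$\sup_B|F|\le(4n|B|/|E|)^m\sup_E|F|.$$

Consequently,

$$\big|\{x\in B:|F(x)|\le s\sup_B|F|\}\big|\le Cs^{1/m},\qquad \frac1{|B|}\int_B\ln|F|\ge\ln\sup_B|F|-Cm. \tag{2.3}$$

**Lemma 2.2** *Let $y\in B$ and $|h(y)|\ge\sigma>0$. There is a smooth mapping $\Gamma$, defined on the ball of radius $c\sigma^2$ about $\pi P(y)$ in $\mathbb R^d$, such that $\pi\Gamma=\mathrm{id}$,*

$$P(x)=\Gamma(\pi P(x))\quad\text{when }\|x-y\|\le c\sigma^2,$$

*and*

$$\|D\Gamma\|\le C\sigma^{-1},\qquad\|D^2\Gamma\|\le C\sigma^{-3},\qquad\|(D(\pi P\Gamma))^{-1}\|\le C\sigma^{-1}.$$

*The set $\{x:\|x-y\|\le\frac12,\ P(x)=P(y)\}$ has $(n-d)$-dimensional measure at least $c\sigma^{2(n-d)}$. The constants do not depend on $y$ or $\sigma$. Finally, $|J_k|\ge|H_k|$ on $B$ for all $k\ge1$.*

**Proof.** The mapping $\Theta(x)=(\pi P(x),x'')$ has Jacobian $J_1$ and bounded first and second derivatives. On a ball of radius $c_1\sigma$ about $y$, with $c_1\le\frac12$ small, it is injective and $|J_1|,|J_2|\ge\sigma/2$. By the inverse function theorem, the image of this ball contains a product of two balls of radius $c\sigma^2$ centered at $\Theta(y)$. On that product the first two derivatives of $\Theta^{-1}$ are $O(\sigma^{-1})$ and $O(\sigma^{-3})$.

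The mapping $P\Theta^{-1}(u,x'')$ has rank at most $d$, and its first $d$ components are $u$. It is therefore independent of $x''$. Call it $\Gamma(u)$. We have

$$D(\pi P\Gamma)=\frac{\partial(\pi P^2)}{\partial x'}\Big(\frac{\partial(\pi P)}{\partial x'}\Big)^{-1},$$

where the right side is evaluated at $\Theta^{-1}(u,x'')$. This gives the assertions on $\Gamma$. The level set of $P$ contains a graph over a ball of radius $c\sigma^2$ in the variables $x''$, which gives the bound on its measure.

If $H_k(z)\neq0$, the chain rule now yields

$$J_k(z)=J_1(z)\prod_{i=0}^{k-2}\frac{J_2}{J_1}(P^i(z)).$$

Since $|J_1|,|J_2|\le1$, we get $|J_k(z)|\ge|H_k(z)|$. ∎

On $B$ define the nonnegative functions

$$\ell_k=-q^{-k}\ln|H_k|,\qquad \ell=\liminf_{k\to\infty}\ell_k .$$

The identity $H_{k+j}=H_k\cdot(H_j\circ P^k)$ gives

$$q^k\ell_{k+j}(z)=q^{k-j}\ell_k(z)+\ell_j(P^k(z)),\qquad \ell(P^k(z))\le q^k\ell(z). \tag{2.4}$$

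**Lemma 2.3** *Uniformly in $k$, we have $|\{\ell_k>t\}|\le Ce^{-ct}$. Also $|\{\ell>t\}|\le Ce^{-ct}$.*

**Proof.** Take an interior point $z_0$ of $B$ with $H_2(z_0)\ne0$, and let $y=P(z_0)$. The mapping $\pi P^2$ is a submersion at $z_0$. So for each $x$ near $y$ there is a $z$ near $z_0$ with $\pi P(x)=\pi P^2(z)$. Lemma 2.2 then gives $P(x)=P^2(z)$. Thus $P(B')\subset P^2(B)$ for some ball $B'\subset B$.

By the Remez inequality, for $k\ge1$,

$$\sup_B|h\circ P^k|\le C^{q^k}\sup_{B'}|h\circ P^k|\le C^{q^k}\sup_B|h\circ P^{k+1}|.$$

Hence $\sup_B|h\circ P^k|\ge e^{-Cq^k}$. Apply the second part of (2.3) to each factor of $H_k$ and add. This gives $\sup_B|H_k|\ge e^{-Cq^k}$. Since $\deg H_k\le\nu q^k$, the first claim follows from (2.3). The second follows by Fatou's lemma. ∎

**Lemma 2.4** *Let $b=2n+1$. For $k\ge1$, $0<\delta\le1$ and every Borel set $S\subset B$,*

$$\big|\{z\in B:|H_k(z)|\ge\delta,\ P^k(z)\in S\}\big|\le Cq^{dk}\delta^{-b}\,|B\cap P^{-1}(S)|.$$

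**Proof.** The case $k=1$ is trivial, so let $k\ge2$. Call the set on the left $E$, and put $S'=\pi P^k(E)$.

On a slice $x''=\text{const}$, each point of $\mathbb R^d$ has at most $q^{dk}$ nondegenerate preimages under $\pi P^k$, by Bézout's theorem. Since $|J_k|\ge\delta$ on $E$, the area formula gives $|E|\le Cq^{dk}\delta^{-1}|S'|$.

For $z\in E$, the point $y=P^{k-1}(z)$ satisfies $\|y\|\le\frac14$ and $|h(y)|\ge\delta$. By Lemma 2.2, every fiber of $\pi P$ over $S'$ meets $B\cap P^{-1}(S)$ in a set of $(n-d)$-dimensional measure at least $c\delta^{2n}$. The coarea formula gives $c\delta^{2n}|S'|\le|B\cap P^{-1}(S)|$. ∎

The next lemma replaces infinitely many steps by finitely many.

**Lemma 2.5** *Let $G_k$, $k\ge j_0$, be nonzero real polynomials with $|G_k|\le1$ on the complex ball of radius $2$. Put $\lambda_k=-q^{-k}\ln|G_k|$. For every positive integer $m$ there is a $K\ge j_0$ such that*

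$$\int_B\exp\Big(m\big[\min_{j_0\le k\le K}\lambda_k-\inf_{k\ge j_0}\lambda_k\big]\Big)\,dx<\infty. \tag{2.5}$$

**Proof.** For a nonzero ideal $\mathfrak a\subset\mathbb C[x]$, let $|\mathfrak a|$ be the largest modulus of a fixed finite set of generators. The multiplier ideal $\mathcal J(\mathfrak a^s)$ consists of the polynomials $F$ for which $|F|^2|\mathfrak a|^{-2s}$ is locally integrable on $\mathbb C^n$. We use the subadditivity theorem [4], [14, Section 9.5]:

$$\mathcal J(\mathfrak a^{s+s'})\subset\mathcal J(\mathfrak a^s)\,\mathcal J(\mathfrak a^{s'})\qquad\text{for rational }s,s'>0.$$

Let $\mathfrak a_K$ be generated by the powers $G_k^{q^{K-k}}$ with $j_0\le k\le K$. Then

$$|\mathfrak a_K|^{-m/q^K}=\exp\big(m\min_{j_0\le k\le K}\lambda_k\big).$$

So the ideals $\mathcal J(\mathfrak a_K^{m/q^K})$ increase with $K$. Since $\mathbb C[x]$ is Noetherian, they equal one ideal $\mathfrak b$ from some $K$ on. Fix this $K$. The ideal $\mathfrak b$ is nonzero and invariant under conjugation, so it has real generators.

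Given $k\ge j_0$, take $K'\ge\max(K,k)$. Subadditivity gives

$$G_k^{\,mq^{K'-k}}\in\mathcal J(\mathfrak a_{K'}^m)\subset\mathfrak b^{\,q^{K'}}. \tag{2.6}$$

Take a log resolution $\varpi:X\to\mathbb C^n$ of $\mathfrak a_K\mathfrak b$ defined over $\mathbb R$ [11]. Thus $X$ is smooth and $\varpi$ is proper and birational. In suitable local coordinates $\zeta$, the pullback of each of the two ideals is generated by a monomial, and the Jacobian of $\varpi$ is a monomial times a unit. At real points these coordinates can be taken real.

Cover the compact set $\varpi^{-1}(B)$ by finitely many unit coordinate polydiscs whose closures lie in such charts and are mapped into the complex ball of radius $2$. On one of them, let $\zeta^\alpha$ generate the pullback of $\mathfrak b$. The pullback of the polynomial in (2.6) is bounded by $1$ and divisible by $\zeta^{q^{K'}\alpha}$. By the maximum principle its modulus is at most $|\zeta^\alpha|^{q^{K'}}$. Taking roots, we obtain

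$$e^{-m\lambda_k}\le C|\mathfrak b|\quad\text{on }B,$$

with $C$ independent of $k$.

The integrand in (2.5) is therefore at most $C|\mathfrak b||\mathfrak a_K|^{-m/q^K}$. Pull this function back by $\varpi$ and multiply by the modulus of the Jacobian. Locally the result is comparable to a product $\prod_i|\zeta_i|^{s_i}$. By the definition of $\mathfrak b$, its square is integrable in complex coordinates, so every $s_i>-1$. Hence the product itself is integrable in real coordinates. A change of variables on the real points of $X$ proves (2.5). ∎

**Lemma 2.6** *Let $a=2+2\nu(3b+1)$. For every positive integer $m$ there are $j\ge1$ and $C$ such that, for all $\tau>0$, the set*

$$S_\tau=\{x\in B:\ \ell(x)\le\tau,\ \ell_j(x)>a\tau\}$$

*satisfies $|B\cap P^{-1}(S_\tau)|\le Ce^{-m\tau}$.*

It is essential that $a$ does not depend on $m$.

**Proof.** Choose $j_0\ge1$ with $q^{j_0}\ge m\nu$. Apply Lemma 2.5 to $G_k=H_k\circ P$, for which $\lambda_k=\ell_k\circ P$, and put $j=K+1$.

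Consider the points $y\in B\cap P^{-1}(S_\tau)$. By (2.5) and Markov's inequality, after discarding a set of measure $Ce^{-m\tau}$, each of them satisfies $\ell_k(P(y))\le2\tau$ for some $k\in[j_0,K]$. By (2.3), after discarding another such set, we also have $|h(y)|\ge e^{-\tau q^{j_0}}$. For each remaining $y$ and its $k$,

$$|H_{k+1}(y)|\ge e^{-3\tau q^k},\qquad |H_{j-k}(P^{k+1}(y))|\le e^{-(a-2)\tau q^j}.$$

The polynomial $H_{j-k}\circ P$ has degree at most $2\nu q^{j-k}$. By Lemma 2.4 and (2.3), the points satisfying both inequalities have measure at most

$$C\exp\Big(3b\tau q^k-\frac{a-2}{2\nu}\,\tau q^k\Big)=Ce^{-\tau q^k}\le Ce^{-m\tau}.$$

Summing over the finitely many $k$ completes the proof. ∎

**Proof of Theorem 2.1.** Take $m=2ab+1$ in Lemma 2.6, and let $t\ge1$. By Lemma 2.3, outside a set of measure $Ce^{-ct}$ we have $\ell(z)\le t$ and $\ell_j(z)\le2at$.

Suppose that such a point satisfies, for some positive multiple $k$ of $j$,

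$$\ell_k(z)\le2at<\ell_{k+j}(z).$$

Put $\tau=tq^k$. Then $|H_k(z)|\ge e^{-2a\tau}$, and (2.4) shows that $P^k(z)\in S_\tau$. By Lemmas 2.4 and 2.6, these points have measure at most

$$Cq^{dk}e^{2ab\tau-m\tau}=Cq^{dk}e^{-tq^k}.$$

The sum of these bounds over $k$ is at most $Ce^{-t}$.

So, outside a set of measure $Ce^{-ct}$, we have $\ell_k(z)\le2at$ for all positive multiples $k$ of $j$. Given $i\ge0$, choose such a multiple with $i<k\le i+j$. Then

$$|h(P^i(z))|\ge|H_k(z)|\ge\exp(-2aq^j\,t\,q^i).$$

Rescaling $t$ and enlarging $C$ gives (2.2). ∎

## 3 Perturbed iterations

Let $\Phi$ be a $C^1$ mapping near $0\in\mathbb R^n$ such that, for some $\theta\in(0,1]$,

$$\Phi(0)=0,\qquad\|D\Phi(x)-DQ(x)\|=O(\|x\|^{p-1+\theta}). \tag{3.1}$$

Orbits of $\Phi$ and $Q$ from the same point may soon have unrelated directions. We therefore match orbits from slightly different points, in a way that almost preserves measure.

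**Theorem 3.1** *Let $Q$ be homogeneous of degree $p\ge2$ with $Q^k\not\equiv0$ for all $k$, and let $\Phi$ satisfy (3.1). For every $\eta>0$ there are $\kappa,\gamma,C,r_0>0$ with the following property. If $r\le r_0$ and $A\subset B_r$ is compact, there is a compact set $G\subset B_r$ with*

$$|G|\ge|A|-Cr^\gamma|B_r|$$

*such that for every $x\in G$ some $y\in A$ satisfies*

$$\|Q^k(y)\|\ge r^{(1+\eta)p^k},\qquad\|\Phi^k(x)-Q^k(y)\|\le\|Q^k(y)\|^{1+\kappa}\qquad(k\ge0). \tag{3.2}$$

**Proof.** The statement is unaffected by a linear change of coordinates. Indeed, one applies it in a ball of comparable radius containing the image of $B_r$, and absorbs constant factors by adjusting $\eta$ and $\kappa$. By (3.2) with $k=0$, the resulting points lie within $r^{1+\kappa}$ of $B_r$, so those outside $B_r$ can be discarded. We may thus use the coordinates of Section 2. Below, $r$ is small, and the constants do not depend on $r$, $k$ or $A$.

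*Step 1. Scaling.* By (3.1) and the chain rule, for each fixed $l$,

$$\Phi^l(x)=Q^l(x)+O(\|x\|^{p^l+\theta}),\qquad D\Phi^l(x)=DQ^l(x)+O(\|x\|^{p^l-1+\theta}). \tag{3.3}$$

For $z\in B$ put $z_k=r^{-q^k}\Phi^{nk}(rz)$. Then

$$z_{k+1}=P(z_k)+R_k(z_k),\qquad\|R_k\|_{C^1(B)}\le\varepsilon_k:=Cr^{\theta q^k},$$

and all $z_k$ lie in $B$. Let $L=4q+2$, and fix $\beta\in(0,\eta]$ with $3Lq\beta<\theta$. Set

$$\sigma_k=r^{\beta q^k},\qquad\delta_k=\sigma_k^L .$$

Then $\varepsilon_k\le\delta_{k+1}^3$ and $\delta_{k+1}\le\delta_k^2$. By Theorem 2.1, the compact set

$$A_0=\{w\in r^{-1}A:\ |h(P^k(w))|\ge2\sigma_k\text{ for all }k\}$$

satisfies $|A_0|\ge|r^{-1}A|-Cr^{c\beta}$.

*Step 2. A tree of cubes.* Fix a slice $x''=\text{const}$. We construct a tree whose nodes of level $k$ carry a closed cube $I_k\subset\mathbb R^d$ from the grid of side $\delta_k$, and two $C^1$ mappings $\varphi_k,\tilde\varphi_k:I_k\to B$. They satisfy $\pi\varphi_k=\pi\tilde\varphi_k=\mathrm{id}$, the mapping $\varphi_k$ is smooth, and

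$$\|D\varphi_k\|\le C\sigma_k^{-1},\qquad\|D^2\varphi_k\|\le C\sigma_k^{-3},\qquad\|\tilde\varphi_k-\varphi_k\|_{C^1}\le\delta_k^2. \tag{3.4}$$

The image of $\varphi_k$ will consist of model iterates, and that of $\tilde\varphi_k$ of perturbed iterates. At level $0$, take all grid cubes with $I_0\times\{x''\}\subset B$, and put $\varphi_0(u)=\tilde\varphi_0(u)=(u,x'')$.

Let $u_k$ be the center of $I_k$. Call the node *good* if $|h(\varphi_k(u_k))|\ge\sigma_k$. Only good nodes have children. For a good node define

$$g_k=\pi P\varphi_k,\qquad\tilde g_k=\pi(P+R_k)\tilde\varphi_k,\qquad M_k=Dg_k(u_k).$$

We have $\|M_k^{-1}\|\le C\sigma_k^{-1}$. At level $0$ this follows from goodness. At later levels it follows from Lemma 2.2, which will supply $\varphi_k$. By (3.4), both $g=g_k$ and $g=\tilde g_k$ satisfy

$$\|M_k^{-1}Dg-\mathrm{Id}\|\le C\sigma_k^{-4}\delta_k\le\sigma_k^2\ \text{ on }I_k,\qquad\|M_k^{-1}(g(u_k)-g_k(u_k))\|\le\sigma_k^2\delta_k. \tag{3.5}$$

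Thus both mappings are injective, and their Jacobians are $(1+O(\sigma_k^2))\det M_k$. By the contraction principle, both images contain the parallelepiped

$$g_k(u_k)+(1-\sigma_k)M_k(I_k-u_k).$$

The children of the node are the grid cubes $I_{k+1}$ contained in this parallelepiped.

The image of a grid cube of level $k+1$ under $M_k^{-1}$ has diameter at most $C\delta_k^2/\sigma_k=o(\sigma_k\delta_k)$. So $g_k$ maps every point of $u_k+(1-2\sigma_k)(I_k-u_k)$ into a child. The fraction of $I_k$ not mapped into children is therefore at most $2d\sigma_k$.

Let $\Gamma$ be given by Lemma 2.2 at the point $\varphi_k(u_k)$, with $\sigma=\sigma_k$. The images of $\varphi_k$ and $\tilde\varphi_k$ lie within $C\delta_k/\sigma_k=o(\sigma_k^2)$ of that point, so $P=\Gamma\pi P$ on both. On a child define

$$\varphi_{k+1}=P\varphi_kg_k^{-1}=\Gamma,\qquad\tilde\varphi_{k+1}=(P+R_k)\tilde\varphi_k\tilde g_k^{-1}.$$

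With $\rho=R_k\tilde\varphi_k\tilde g_k^{-1}$ we have

$$\tilde\varphi_{k+1}(v)=\Gamma(v-\pi\rho(v))+\rho(v),\qquad\|\rho\|\le\varepsilon_k,\qquad\|D\rho\|\le C\varepsilon_k\sigma_k^{-2}.$$

Consequently

$$\|\tilde\varphi_{k+1}-\varphi_{k+1}\|_{C^1}\le C\varepsilon_k\sigma_k^{-3}\le\delta_{k+1}^2.$$

The other bounds in (3.4) come directly from Lemma 2.2, so their constants do not accumulate. This completes the construction.

*Step 3. Comparison of measures.* To a node with ancestors $I_0,\dots,I_{k-1}$ attach two compact subsets of the slice,

$$Z=(g_{k-1}\circ\dots\circ g_0)^{-1}(I_k),\qquad\tilde Z=(\tilde g_{k-1}\circ\dots\circ\tilde g_0)^{-1}(I_k).$$

For $w\in Z$ we have $P^k(w)\in\varphi_k(I_k)$, and for $z\in\tilde Z$ we have $z_k\in\tilde\varphi_k(I_k)$. Hence

$$\|z_k-P^k(w)\|\le C\delta_k/\sigma_k\le\sigma_k^{4q}. \tag{3.6}$$

The sets $Z$ of one level overlap only in null sets, and so do the sets $\tilde Z$. The Jacobian estimates in Step 2 give $|\tilde Z|\ge(1-C\sigma_0)|Z|$. They also show that the children of a good node cover all but a fraction $C\sigma_k$ of its set $Z$.

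Retain the nodes whose set $Z$ meets $A_0$. They form a subtree. All of them are good, because $h$ is Lipschitz on $B$ and $\varphi_k(I_k)$ has diameter $o(\sigma_k)$. Let $\mu$ be the $d$-dimensional measure of the slice of $A_0$. At every level, the retained sets $Z$ have total measure at least

$$\mu-C\delta_0-C\sum_i\sigma_i\ge\mu-C\sigma_0.$$

The retained sets $\tilde Z$ therefore also have total measure at least $\mu-C\sigma_0$. Their unions decrease with the level, so the intersection of these unions satisfies the same bound.

Let $z$ lie in this intersection. Each level is finite, so by König's lemma $z$ belongs to the sets $\tilde Z$ along an infinite retained branch. The corresponding nested compact sets $Z\cap A_0$ have a common point $w$. Then (3.6) holds for all $k$.

Let $G_0$ be the set of all $z\in B$ for which some $w\in A_0$ satisfies $\|z_k-P^k(w)\|\le\sigma_k^{4q}$ for all $k$. This set is compact. Fubini's theorem gives $|G_0|\ge|A_0|-Cr^\beta$. Put $G=rG_0$.

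*Step 4. Return to the original variables.* Let $x=rz$ and $y=rw$ for such a pair. Since $|h(v)|\le\|v\|$ on $B$, we have $\|P^i(y)\|\ge r^{(1+\beta)q^i}$ for all $i$. Write $k=ni+l$ with $0\le l<n$. By (2.1), $\|P^{i+1}(y)\|\le\|Q^k(y)\|^{p^{n-l}}$, and hence

$$\|Q^k(y)\|\ge r^{(1+\beta)p^k}.$$

Put $s=r^{q^i}$. The points $\Phi^{ni}(x)$ and $P^i(y)$ have norm at most $s$ and distance at most $s^{1+4q\beta}$. Since $4q\beta\le\theta$, (3.3) gives

$$\|\Phi^k(x)-Q^k(y)\|\le Cs^{p^l+4q\beta}\le Cr^{(1+4\beta)p^k}\le\|Q^k(y)\|^{1+\beta}.$$

This proves (3.2) with $\kappa=\beta$. ∎

## 4 The convergence speed of Newton's method

Let $x_{k+1}=N(x_k)$ and $e_k=x_k-x^*$. From now on $Q$ is given by (1.3).

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $0<\eta<1$. There are $\kappa,\gamma,C,r_0>0$ such that, for $r\le r_0$ and every compact $A\subset B_r$, there is a compact set $G\subset B_r$ with $|G|\ge|A|-Cr^\gamma|B_r|$ for which the following holds whenever $e_0\in G$.*

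*(a) Some $y\in A$ satisfies $\|e_k-Q^k(y)\|\le\|Q^k(y)\|^{1+\kappa}$ for all $k\ge0$.*

*(b) For all $k\ge0$,*

$$r^{(1+\eta)p^k}\le\|e_k\|\le r^{(1-\eta)p^k}. \tag{4.1}$$

*(c) The sequence $p^{-k}\ln\|e_k\|$ has a finite negative limit, and*

$$\lim_{k\to\infty}\frac{\ln\|e_{k+1}\|}{\ln\|e_k\|}=\lim_{k\to\infty}\frac{\ln\|\nabla f(x_{k+1})\|}{\ln\|x_{k+1}-x_k\|}=p. \tag{4.2}$$

*In particular, with $A=B_r$, these statements hold for all but a fraction $Cr^\gamma$ of the starting points within distance $r$ of $x^*$.*

The second quotient in (4.2) is the progress indicator of [17].

**Proof.** The hypotheses of Theorem 3.1 are invariant under linear changes of variables. To check them, we may assume that $x^*=0$ and $\nabla^2f(0)=\mathrm{Id}$. Let $T\not\equiv0$ be the Taylor term of $f$ of degree $p+1$, so that $Q=(p-1)\nabla T$. Differentiating $N$ gives

$$DN(x)=\nabla^2f(x)^{-1}\,\nabla^3f(x)\big[\nabla^2f(x)^{-1}\nabla f(x)\big].$$

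By Assumption 2,

$$\nabla f=x+O(\|x\|^p),\qquad\nabla^2f=\mathrm{Id}+O(\|x\|^{p-1}),\qquad\nabla^3f=\nabla^3T+O(\|x\|^{p-2+\theta}).$$

Euler's identity gives $\nabla^3T(x)[x]=DQ(x)$. So $N$ satisfies (3.1).

Let $v$ maximize $|T|$ on the unit sphere. Then $\nabla T(v)=(p+1)T(v)v\neq0$. Hence $Q^k(v)\ne0$ for all $k$.

Theorem 3.1, applied with $\eta/2$, now gives (a) and the lower bound in (4.1). Choose $M\ge1$ with $M\|e_{k+1}\|\le(M\|e_k\|)^p$ near $x^*$. This gives the upper bound for small $r$. It also shows that $p^{-k}\ln(M\|e_k\|)$ is negative and nonincreasing. By (4.1) this sequence is bounded below, so it has a finite negative limit. Finally, $\|\nabla f(x_k)\|$ and $\|x_{k+1}-x_k\|$ are comparable to $\|e_k\|$, which proves (4.2). ∎

Because $A$ is arbitrary, finer properties of the power iteration pass to Newton's method. For example, suppose that $\|Q^{k+1}(y)\|/\|Q^k(y)\|^p$ has a positive limit for almost every $y$. Then $\|e_{k+1}\|/\|e_k\|^p$ has a positive limit for all but a fraction $O(r^\gamma)$ of the starting points.

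Definiteness in Assumption 1 cannot be replaced by nonsingularity. For the saddle function $xy+y^3$, Newton's method terminates in at most two steps from every point.

We next ask whether the order is $p$ outside a null set.

**Theorem 4.2** *Let Assumptions 1 and 2 hold. Suppose also that $f\in C^\infty$ and $\det DQ\not\equiv0$. Then for almost every $x_0$ in a neighborhood of $x^*$,*

$$\lim_{k\to\infty}\big|\ln\|e_k\|\big|^{1/k}=p.$$

**Proof.** Let $x^*=0$ and $\Delta_k=\det DN^k$. The leading Taylor term of $\Delta_j$ is the nonzero form $\det DQ^j$, of degree $n(p^j-1)$. So a directional derivative of $\Delta_j$ of this order is bounded away from zero on some ball $U_j$ about $0$.

A function on an interval with $|g^{(m)}|\ge c$ satisfies $|\{|g|\le s\}|\le Cs^{1/m}$ (see [3]). By Fubini's theorem,

$$|\{x\in U_j:|\Delta_j(x)|\le s\}|\le C_js^{1/(np^j)}\qquad(0<s\le1). \tag{4.3}$$

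Fix a small ball $U\subset U_1$ about $0$ on which $\|DN\|\le\frac12$. By the chain rule, the second derivatives of $N^k$ are bounded on $U$ uniformly in $k$. So $N^k|_U$ is injective within distance $c\delta$ of any point where $|\Delta_k|\ge\delta$, and each value has at most $C\delta^{-n}$ such preimages. The area formula gives, for Borel sets $S$,

$$|\{x\in U:|\Delta_k(x)|\ge\delta,\ N^k(x)\in S\}|\le C\delta^{-n-1}|S|. \tag{4.4}$$

By (4.3), (4.4) and induction, every $\Delta_k$ is nonzero almost everywhere on $U$.

Fix $j$ and put $\Lambda=1+(n+2)np^j$. Choose $k_0$ with $N^k(U)\subset U_j$ for $k\ge k_0$. Since $\Delta_{k+j}=\Delta_k\cdot(\Delta_j\circ N^k)$, we get

$$|\{x\in U:|\Delta_k|\ge\delta,\ |\Delta_{k+j}|<\delta^\Lambda\}|\le C_j\delta\qquad(k\ge k_0).$$

Apply this with $k=k_0+ij$ and $\delta=\delta_0^{\Lambda^i}$, sum over $i\ge0$, and let $\delta_0\to0$. For almost every $x\in U$ we obtain a $\delta_0>0$ with $|\Delta_{k_0+ij}(x)|\ge\delta_0^{\Lambda^i}$ for all $i$.

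Now $|\Delta_k(x)|$ is nonincreasing in $k$, and $|\Delta_{k+1}(x)|\le|\Delta_1(x_k)|\le C\|e_k\|$. Therefore $\limsup|\ln\|e_k\||^{1/k}\le\Lambda^{1/j}$ almost everywhere. As $j\to\infty$, $\Lambda^{1/j}\to p$. The opposite bound follows from $\|N(x)\|\le C\|x\|^p$. ∎

The rank condition cannot be omitted. Thus the exceptional set in Theorem 4.1 need not be null.

**Theorem 4.3** *There is an $f\in C^\infty(\mathbb R^3)$ satisfying Assumptions 1 and 2 with $x^*=0$ and $p=2$ such that every neighborhood of $0$ contains a nonempty open set of starting points with*

$$\lim_{k\to\infty}\|e_{k+1}\|/\|e_k\|^3=2.$$

**Proof.** In this proof $x,y,z$ are scalar coordinates. Start from

$$f_0=\tfrac12x^2+\tfrac13x^3+g(y)+\tfrac12z^2,\qquad g(y)=\tfrac12y^2+\tfrac14y^4.$$

Its Newton mapping is $(X(x),Y(y),0)$, where

$$X(x)=\frac{x^2}{1+2x},\qquad Y(y)=\frac{2y^3}{1+3y^2}.$$

We add small perturbations that store $x$ in the coordinate $z$, and later use the stored value to cancel $x$ exactly.

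Choose disjoint open intervals $E_1,E_2,\dots$ in $(Y(1),1)$. Since $Y$ is increasing and $0<Y(y)<y$ for $y>0$, all the intervals $Y^i(E_m)$ are disjoint.

Fix $m\ge1$. Choose consecutive points $y_{-1},y_0,\dots,y_{m+1}$ on the forward orbit of a point of $E_m$, with $y_{-1}<2^{-m}$. Put $w_i=(0,y_i,0)$ and $c_i=g'(y_i)/g''(y_i)>0$. We perturb $f_0$ near $w_0,\dots,w_m$. Each function below is multiplied by a smooth cutoff that equals $1$ near $w_i$. The cutoff is supported in a small ball whose $y$-range lies in the image of $E_m$ containing $y_i$.

*Storing.* Near $w_0$ add $\epsilon(y-y_0)xz$, with $\epsilon>0$. Put $t=y-y_0$. On the plane $z=0$, the Newton equations give

$$N(x,y,0)=w_1+\big(0,\ Y'(y_0)t,\ \epsilon c_0x\big)+O(x^2+t^2).$$

*Carrying.* Near $w_i$, for $1\le i<m$, add $\frac12\epsilon(y-y_i)z^2$. The first coordinate is still mapped by $X$. The pair $(y,z)$ is mapped independently of $x$, with invertible derivative $\operatorname{diag}(Y'(y_i),\epsilon c_i)$ at $(y_i,0)$.

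After these $m$ steps, a neighborhood of $w_0$ in the plane $z=0$ has been mapped into an analytic graph $x=s(y,z)$. The function $s$ vanishes to order at least $2^m$ at $(y_m,0)$.

*Cancelling.* Near $w_m$ add $(x-s(y,z))\psi(y,z)$, with $\psi$ to be chosen. On the graph, the gradient and Hessian of this term involve only $\psi$ and its first derivatives. The first component of $N$ on the graph is therefore an analytic function $F(y,z,\psi,\psi_y,\psi_z)$, and

$$F(y,z,0,0,0)=X(s(y,z)),\qquad\frac{\partial F}{\partial\psi_y}(y_m,0,0,0,0)=c_m\neq0 .$$

So the equation $F=0$ can be written as $\psi_y=\Xi(y,z,\psi,\psi_z)$, where $\Xi$ is analytic and $\Xi(y,z,0,0)$ vanishes to order at least $2^{m+1}$. The Cauchy–Kovalevskaya theorem gives an analytic solution with $\psi(y_m,z)=0$.

This solution vanishes to order greater than $2^m$ at $(y_m,0)$. Otherwise its lowest homogeneous part $\psi_0$ would satisfy $\partial_y\psi_0=c'\,\partial_z\psi_0$ for a constant $c'$, and would vanish on $y=y_m$. That forces $\psi_0=0$.

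Choose $\epsilon$ small, and then take the last cutoff on a sufficiently small scale. Since $2^m>m$, the perturbations belonging to $m$ can be given total $C^m$ norm at most $2^{-m}$. Add them for all $m$. The series converges in every $C^l$ norm, and all derivatives of its sum vanish at $0$. The resulting $f$ is smooth and has the same Taylor series at $0$ as $f_0$.

Each perturbation vanishes to order at least three at its point $w_i$, so $N(w_i)=w_{i+1}$. Now start close enough to $w_{-1}$. The first step lands on the plane $z=0$ near $w_0$. After $m+1$ further steps the iterate lies on the plane $x=0$ near $w_{m+1}$. From then on its $y$-coordinate stays in later images of $E_m$, so it meets no perturbation. One more step puts it on the positive $y$-axis, where $Y(y)/y^3\to2$. ∎

## 5 Efficiency comparison

As in [5, 17], we count the multiplicative operations spent on solving Newton equations. A Cholesky step and a PCG subiteration are charged, respectively,

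$$Q_N=\tfrac16n^3+\tfrac32n^2-\tfrac23n,\qquad Q_I=2n^2+6n+2.$$

We use the schedule that [17] assigns to quadratic progress. A cycle consists of one Cholesky step and $K$ PCG steps. The $m$-th PCG step starts from zero, uses the factorized Hessian as preconditioner, and performs $2^m+1$ subiterations, unless it finds the exact solution earlier. The integer $K\ge0$ is chosen to attain

$$u^*(n)=\min_{K\ge0}\frac{1+(Q_I/Q_N)\sum_{m=1}^K(2^m+1)}{1+K}.$$

This algorithm needs neither $p$ nor an estimate of the progress. For a common starting point, let $W_{PCG}(\varepsilon)$ and $W_N(\varepsilon)$ be the costs of reaching error at most $\varepsilon$ by this algorithm and by Newton's method.

**Theorem 5.1** *Under Assumptions 1 and 2 there are $C,\gamma>0$ such that, for small $r$, all but a fraction $Cr^\gamma$ of the starting points within distance $r$ of $x^*$ satisfy*

$$W_N(\varepsilon)=Q_N\big(\log_p\ln(1/\varepsilon)+O(1)\big)\quad(\varepsilon\to0)$$

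*and*

$$\limsup_{\varepsilon\to0}\frac{W_{PCG}(\varepsilon)}{W_N(\varepsilon)}\le u^*(n)\log_2p. \tag{5.1}$$

*Here $u^*(n)\le(1+o(1))\ln2/\ln n$ as $n\to\infty$. Under the hypotheses of Theorem 4.2, (5.1) holds for almost every starting point near $x^*$.*

**Proof.** The formula for $W_N$ follows from (4.1).

The estimate for the Newton-PCG algorithm is the argument of [5], which we recall. Let $\rho_0$ be the error norm at the beginning of a cycle, and let $\rho_m$ be the error norm after $m$ steps. Then $\rho_1\le C\rho_0^2$. The Hessian is Lipschitz near $x^*$, so the preconditioned matrices in the cycle have condition number $1+O(\rho_0)$. The standard CG error bound gives

$$\rho_{m+1}\le C\rho_m^2+C\rho_0^{2^m+1}\rho_m\qquad(1\le m\le K).$$

By induction, $\rho_{K+1}\le C\rho_0^{2^{K+1}}$. Thus $(K+1)^{-1}\log_2\ln(1/\varepsilon)+O(1)$ cycles suffice, and

$$W_{PCG}(\varepsilon)\le Q_N\,u^*(n)\log_2\ln(1/\varepsilon)+O(1).$$

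Division gives (5.1). Under the hypotheses of Theorem 4.2 we have $W_N(\varepsilon)\sim Q_N\log_p\ln(1/\varepsilon)$ almost everywhere, and the same division applies.

Finally, $Q_I/Q_N\sim12/n$. The choice $K=\lfloor\log_2(n/\ln n)\rfloor$ gives the stated bound on $u^*(n)$. ∎

For $p=2$, the right side of (5.1) is the bound that [17] obtains in its most favorable case $\alpha_h=2$. Directions in which Newton's method is faster may exist, and may make $\alpha_h$ large or undefined. If the third derivative is Hölder continuous and nonzero at $x^*$, they can spoil this bound only for a vanishing fraction of the starting points.

Two questions remain. Our proof gives no explicit value of $\gamma$, because Lemma 2.5 uses the ascending chain condition. We also do not know whether the Hölder condition can be replaced by continuity if one asks only that the exceptional fraction tend to zero.
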